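# On the Dominated Convergence of Recursive Kernel Estimates of Probability Densities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X_1,X_2,\dots$ be independent random vectors with density $f$ on $\mathbb R^d$, and let the kernel $K$ be a bounded density with compact support. For suitable bandwidths $h_n$, the Wolverton–Wagner, Deheuvels and Parzen–Rosenblatt estimates tend to $f$ almost everywhere and in $L_1$, whatever $f$ may be. We ask when this convergence is dominated, that is, when the supremum of the estimates over all sample sizes is integrable.

For $h_n=cn^{-a}$, $0<a<1/d$, this happens for each of the three estimates if and only if $\int f\log^+f<\infty$ and the integer part of $X_1$ has finite entropy. For the first and third estimates we obtain a necessary and sufficient test whenever $h_n\downarrow0$ and $nh_n^d/\log\log n$ is eventually nondecreasing. For the Deheuvels estimate, the two entropy conditions suffice for all bounded sequences with $\sum h_n^d=\infty$. Under them, as $\sup h_n\to0$, the area under the supremum, less an explicit function of the bandwidths, tends in the mean to the entropy of $f$ minus the entropy of $K$.

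## 1. Introduction.

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with density $f$ and law $\mu$. Let $\{h_n\}$ be positive numbers. Except in Remark 3, $K$ is a bounded probability density with compact support. We study the recursive estimate of Wolverton and Wagner [23] and Yamato [24],

$$f_n(x)=n^{-1}\sum_{i=1}^n h_i^{-d}K((x-X_i)/h_i),\tag{1}$$

the recursive estimate of Deheuvels [6],

$$\tilde f_n(x)=b_n^{-1}\sum_{i=1}^nK((x-X_i)/h_i),\qquad b_n=\sum_{i=1}^nh_i^d,\tag{2}$$

and the Parzen–Rosenblatt estimate [18], [20],

$$g_n(x)=(nh_n^d)^{-1}\sum_{i=1}^nK((x-X_i)/h_n).\tag{3}$$

Devroye [7] proved that if $h_n\to0$, these estimates converge to $f(x)$ with probability one (w.p.1) at every Lebesgue point $x$, under the respective conditions

$$nh_n^d/\log\log n\to\infty,\qquad b_n\to\infty,\qquad nh_n^d/\log n\to\infty.\tag{4}$$

He then passed from pointwise to $L_1$ convergence, for all $f$, by Glick's version [13] of Scheffé's theorem. Exact conditions for $L_1$ convergence came later [8], [9].

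Glick's theorem needs no integrable majorant, and it leaves open whether there is one. Let $u_n$ be any of the three estimates. We call $\{u_n\}$ *dominated* if $E\int\sup_nu_n\,dx<\infty$, and *undominated* if $\int\sup_nu_n\,dx=\infty$ w.p.1. If $\{u_n\}$ is dominated, $h_n\to0$, and the relevant part of (4) holds, then the theorems of Fubini and Lebesgue give

$$\int\sup_{n\ge l}|u_n(x)-f(x)|\,dx\to0\quad\text{w.p.1 and in the mean, as }l\to\infty.\tag{5}$$

This contains both the pointwise and the integral convergence. If $\{u_n\}$ is undominated, the integral in (5) is infinite w.p.1 for every $l$. That integral is the worst $L_1$ error possible when the sample size is at least $l$ but may depend on $x$. Such a dependence arises when a sequential procedure, like those of [3] and [5], is run separately at each point.

To our knowledge the question has not been studied. The nearest results on kernel estimates are the weighted uniform bounds of Giné, Koltchinskii and Zinn [12], which concern $g_n$ and bounded, regular densities. The classical models for an answer are the $L\log L$ theorems for sample means (Marcinkiewicz and Zygmund [17], Burkholder [2]), for the Hardy–Littlewood maximal function (Stein [21]), and for regular martingales (Gundy [14]). The last two explain the role of the peaks of $f$. We shall find a second obstruction, caused by isolated observations in the tails.

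Section 2 gives necessary and sufficient conditions for domination. Section 3 shows that the Deheuvels estimate needs no regularity of the bandwidths, and evaluates the area under $\sup_n\tilde f_n$. The lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the maximum norm, $S(x,r)=\{y:\|y-x\|\le r\}$, and $|A|$ for Lebesgue measure. The number $R$ is such that $K$ vanishes outside $S(0,R)$. The letters $c,C$ denote positive finite constants that may change from line to line.

## 2. Main Results.

Let $p(x)=\mu(Q)$, where $Q$ is the cube $z+[0,1)^d$, $z\in\mathbb Z^d$, that contains $x$.

**Condition E.** *Both of the following hold:*

$$\int f\log^+f<\infty,\tag{6}$$

$$\int f\log(1/p)=\sum_Q\mu(Q)\log(1/\mu(Q))<\infty.\tag{7}$$

Condition (7), which goes back to Rényi [19], says that the integer part of $X_1$ has finite entropy. Since $f\log^+(1/f)\le f\log(1/p)+p$, Condition E makes the differential entropy $H(f)=-\int f\log f$ absolutely convergent.

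**THEOREM 1.** *Let $h_n\downarrow0$, and let $n^\alpha h_n^d$ be eventually nondecreasing for some $\alpha<1$. If Condition E holds, then $\{f_n\}$, $\{\tilde f_n\}$ and $\{g_n\}$ are dominated and satisfy (5). Otherwise all three are undominated.*

For smaller bandwidths the tail condition changes. Put

$$\nu(x)=\inf\{n\ge2:\ (n\log n)\,\mu(S(x,h_n))\ge1\},\qquad J=\int_{\{\nu<\infty\}}\frac{dx}{\nu(x)\,h_{\nu(x)}^d}.$$

**THEOREM 2.** *Let $h_n\downarrow0$, and let $nh_n^d/\log\log n$ be eventually nondecreasing. If (6) holds and $J<\infty$, then $\{f_n\}$ and $\{g_n\}$ are dominated. Otherwise both are undominated. Moreover, $J<\infty$ implies (7).*

*Proof of Theorem 2.* **Step 1: reduction to histograms.** For $k\ge1$ let $I_k=\{i:2^{k-1}\le i<2^k\}$. Let $r_k$ be the integer power of 2 with $r_k\le h_{2^k}<2r_k$, and put $a_k=2^kr_k^d$. The hypotheses give

$$r_k\le h_i\le Cr_k\quad(2^{k-1}\le i\le2^k),\qquad \frac{a_j}{\log(j+1)}\le C_0\frac{a_k}{\log(k+1)}\quad(j\le k).\tag{8}$$

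In particular, $r_{k-1}\le Cr_k$, $a_j\le C_0a_k$ for $j\le k$, and $nh_n^d\le Ca_k$ for $n\le2^k$. We set $1/a_\infty=0$.

The partitions $\mathcal P_k$ of $\mathbb R^d$ into dyadic cubes of side $r_k$ are nested. Let $Q_k(x)$ be the cube of $\mathcal P_k$ containing $x$, and define

$$\phi_k(x)=\mu(Q_k(x))/r_k^d,\qquad\phi^*=\sup_k\phi_k,$$

$$N_k(x)=\#\{i\in I_k:X_i\in Q_k(x)\},\qquad U=\sup_kN_k/a_k,$$

$$N_k'(x)=\#\{i\le2^k:X_i\in Q_k(x)\},\qquad U'=\sup_kN_k'/a_k.$$

Then $EN_k'=2EN_k=a_k\phi_k$, and $\phi_k\to f$ almost everywhere. If $A$ is a union of cubes of $\mathcal P_k$, then $\int_A\phi_k=\mu(A)$.

We claim that for $u_n=f_n$ and for $u_n=g_n$,

$$c\int U\le\int\sup_nu_n\le C\int U'.\tag{9}$$

By (8), $f_{2^k}\ge ca_k^{-1}\sum_{i\in I_k}K((x-X_i)/h_i)$. The same holds for $g_{2^k}$ with $h_{2^k}$ in place of $h_i$. Lemma 1 lets us replace these summands by the indicators of $Q_k(X_i)$, which gives the lower bound.

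Next let $F_k=a_k^{-1}\sum_{i\le2^k}1_{S(X_i,Cr_k)}$, with $C$ large. For $n\in I_k$ we have $g_n\le CF_k$ and $f_n\le C\sum_{j\le k}2^{j-k}F_j$. Lemma 1 gives $\int\sup_kF_k\le C\int U'$, and (9) follows.

A function of independent variables that changes by at most $c_i$ when its $i$th argument changes has variance at most $\frac14\sum c_i^2$ [1, Corollary 3.2]. For $\int\max_{k\le l}N_k/a_k$ we can take $c_i=2^{-k}$ for $i\in I_k$, so its variance is at most 1 for all $l$. By Chebyshev's inequality and monotonicity in $l$,

$$E\int U=\infty\quad\text{implies}\quad\int U=\infty\ \text{ w.p.1}.\tag{10}$$

**Step 2: a dyadic form of $J$.** For $\beta>0$ let

$$m(x)=m_\beta(x)=\inf\{k:\ k2^k\mu(Q_k(x))\ge\beta\},\qquad J_\beta=\int dx/a_{m(x)}.$$

Since $k2^k\mu(Q_k)=ka_k\phi_k$ and $ka_k\to\infty$, the function $m$ is finite $\mu$-almost everywhere. The set $\{m=k\}$ is a union of cubes of $\mathcal P_k$, and on it $ka_k\phi_k\ge\beta$. If $k\ge2$, the inequality $\mu(Q_k)\le\mu(Q_{k-1})$ also gives $ka_k\phi_k\le4\beta$ there. Hence

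$$\int mf\le1+4\beta J_\beta.\tag{11}$$

We next show that for some $\beta_0>0$,

$$cJ_2\le J\le CJ_{\beta_0}.\tag{12}$$

If $m_2(x)=k$, then $\nu(x)\le2^k$, because $Q_k(x)\subset S(x,h_{2^k})$ and $2\log2>1$. This proves the left inequality.

If $\nu(x)=n\in I_k$, then $S(x,h_n)$ meets a bounded number of cubes of $\mathcal P_k$. One of them, say $Q$, therefore satisfies $k2^k\mu(Q)\ge\beta_0$, where $\beta_0$ is a constant. Let $y_Q$ be the center of $Q$. Taking suprema over all pairs $(k,Q)$ that satisfy this inequality, and using Lemma 1, we get

$$J\le2\int\sup_{(k,Q)}a_k^{-1}1_{S(y_Q,Cr_k)}\le C\int\sup_{(k,Q)}a_k^{-1}1_Q\le CJ_{\beta_0}.$$

The last step holds because $m_{\beta_0}\le k$ on $Q$.

**Step 3: necessity.** By (9) and (10), it suffices to show that $E\int U<\infty$ implies (6) and $J<\infty$.

Since $EU\ge\phi^*/2$, the function $\phi^*$ is integrable. We argue as in [14], [21]. If $t>r_1^{-d}$, the first of the $\phi_k(x)$ to exceed $t$ has $k\ge2$ and is at most $(r_{k-1}/r_k)^dt$. Therefore

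$$\mu\{f>t\}\le\mu\{\phi^*>t\}\le Ct\,|\{\phi^*>t\}|.$$

Dividing by $t$ and integrating gives (6).

Now let $\kappa(x)$ be the first $k$ with $N_k(x)>0$, and let $\sigma(x)$ be the first $k$ with $\sum_{j\le k}a_j\phi_j(x)\ge1$. Either may be infinite. For $k\le\sigma$, the event $\{\kappa\ge k\}$ has probability at least $1/2$ and is independent of $N_k$. Thus

$$EU\ge\sum_kP\{\kappa\ge k\}\,EN_k/a_k\ge\tfrac14\sum_{k\le\sigma}\phi_k.$$

The set $\{\sigma\ge k\}$ is a union of cubes of $\mathcal P_k$, so integration gives $\int\sigma f<\infty$.

If $\sigma<\infty$, then $P\{\kappa\le\sigma\}\ge1-e^{-1/2}$, so that $EU\ge c/a_\sigma$. Hence $\int dx/a_\sigma<\infty$.

Finally, $\{m=k\le\sigma\}$ is a union of cubes of $\mathcal P_k$ on which $1/a_k\le k\phi_k/\beta$. Splitting $J_\beta$ according to whether $m\le\sigma$, we obtain

$$J_\beta\le\beta^{-1}\int\sigma f+C_0\int dx/a_\sigma<\infty$$

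for every $\beta>0$. By (12), $J<\infty$.

**Step 4: sufficiency.** Let $J<\infty$ and $m=m_2$. By (11) and (12), $J_2$ and $\int mf$ are finite. Since $\mu(Q_1)\ge\mu(Q_m)\ge4^{-m}$, the partition $\mathcal P_1$ has finite entropy. Of $\mathcal P_1$ and the partition into unit cubes, one splits each cell of the other into a fixed number of pieces. Thus (7) holds. If (6) holds too, Lemma 2 shows that $\int\phi^*<\infty$.

We have

$$U'\le\sum_{k<m}N_k'/a_k+\sup_{k\ge m}N_k'/a_k,$$

where the last term is 0 if $m=\infty$. The expected integral of the sum is $\sum_k\mu\{m>k\}\le\int mf$. Where $m<\infty$, put $t(x)=\sup_{k\ge m(x)}\phi_k(x)$. Lemma 3 gives

$$E\sup_{k\ge m}N_k'/a_k\le C\big(t+1/a_m+(tm/a_m)^{1/2}\big).$$

The first two terms are integrable, since $t\le\phi^*$ and $J_2<\infty$.

For the third, let $Q\in\mathcal P_k$ be contained in $\{m=k\}$, and put $\phi=\mu(Q)/|Q|$. Doob's inequality gives $|\{x\in Q:t(x)>s\}|\le|Q|\min(1,\phi/s)$. Hence $\int_Qt^{1/2}\le2|Q|\phi^{1/2}$. Since $1/a_k\le k\phi$,

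$$\int_Q(tk/a_k)^{1/2}\le2k\mu(Q).$$

Summing over $Q$ and $k$ gives at most $2\int mf$. Thus $E\int U'<\infty$, and (9) completes the proof. ∎

*Proof of Theorem 1.* We use Theorem 3 below, whose proof does not depend on the theorems of this section. The hypothesis gives $h_i^d\le C(n/i)^\alpha h_n^d$ for $i\le n$, and so $b_n\le Cnh_n^d$. As $h_n$ is nonincreasing, $f_n\le C\tilde f_n$. Likewise, $g_n$ is at most a constant times the estimate (2) built from the uniform kernel on $S(0,R)$.

Under Condition E, Theorem 3 therefore shows that all three sequences are dominated. All the conditions in (4) hold, so (5) follows.

The hypotheses of Theorem 2 also hold. If Condition E fails, that theorem shows that $\{f_n\}$ and $\{g_n\}$ are undominated. So is $\{\tilde f_n\}$, because $\tilde f_n\ge cf_n$. ∎

*Remark 1. (The tail condition).* Finiteness of $H(f)$ is not enough. The uniform density on $\bigcup_{j\ge2}[j,\,j+c/(j\log^2j)]$, a set of length one for suitable $c$, has $H(f)=0$ and violates (7). Nor can (7) be detected from the means of the estimates. If $f$ is constant on each unit cube, then $\sup_nEu_n$ is bounded by the integrable function $q$ of Lemma 2, whether or not (7) holds.

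*Remark 2. (The normal density).* Let $f$ be standard normal, and let $h_n\downarrow0$ with $h_n^d=(\log\log n)^s/n$ for large $n$, where $s\ge1$. Put $w=\frac12\sum_jx_j^2$. As $w\to\infty$, we have $\mu(S(x,h_n))=h_n^de^{-(1+o(1))w}$ uniformly in $n$. Hence $\log\log\nu(x)\sim w$, and the bounded integrand of $J$ is asymptotic to $w^{-s}$. Thus $\{f_n\}$ and $\{g_n\}$ are dominated if and only if $s>d/2$. For $1<s\le d/2$, the estimate $f_n$ converges w.p.1 almost everywhere and in $L_1$, yet has no integrable majorant. The next theorem shows that $\tilde f_n$, with the same bandwidths, does have one.

## 3. The Envelope of the Deheuvels Estimate.

In this section $\{h_n\}$ need not be monotone. We assume only that

$$\bar h=\sup_nh_n<\infty,\qquad b_n\to\infty.\tag{13}$$

**THEOREM 3.** *If (13) and Condition E hold, then*

$$E\int\sup_n\tilde f_n\le\log^+(h_1^{-d})+C\Big(1+\int f\log^+f+\int f\log(1/p)\Big),$$

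*where $C$ depends only on $d$, $K$ and an upper bound for $\bar h$. If also $h_n\to0$, then $\{\tilde f_n\}$ satisfies (5).*

*Proof of Theorem 3.* Take $\rho\ge R\bar h$, and let $f^*$ and $q$ be as in Lemma 2. Suppressing $x$, write

$$\xi_i=K((x-X_i)/h_i),\qquad G(t)=\sum_{i:\,b_i\le t}\xi_i,\qquad Z_s=\sup_{t\ge s}G(t)/t.$$

Then $\tilde f_n=G(b_n)/b_n$ and $\sup_n\tilde f_n=Z_{b_1}$. Each of $E\xi_i$, $E\xi_i^2$ and $P\{\xi_i>0\}$ is at most $Ch_i^df^*$.

We use the Hájek–Rényi argument. Let $v_i=\max(b_i,s)$. Then

$$\sum_ih_i^d/v_i^2\le\int_0^\infty\max(t,s)^{-2}dt=2/s.\tag{14}$$

By partial summation, $\sup_{t\ge s}|G(t)-EG(t)|/t$ is at most $2\sup_n|\sum_{i\le n}(\xi_i-E\xi_i)/v_i|$. Doob's $L_2$ inequality and (14) now give

$$E\sup_{t\ge s}\Big(\frac{G(t)-EG(t)}t\Big)^2\le\frac{Cf^*}s,\qquad\text{and hence}\qquad EZ_s\le C(f^*+1/s).\tag{15}$$

For all $\delta,s>0$,

$$Z_\delta\le Z_s+\sum_{i:\,b_i\le s}\xi_i/\max(b_i,\delta).$$

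Choose $s=1/q(x)$. (Where $q(x)=0$, all $\xi_i$ vanish w.p.1.) If $\xi_i>0$, then $q(x)\ge p(X_i)$. So the sum involves only indices with $b_i\le1/p(X_i)$. Also $\int\xi_i\,dx=h_i^d$, and

$$\sum_{i:\,b_i\le T}h_i^d/\max(b_i,\delta)\le1+\log^+(T/\delta).$$

For any Borel set $A$, with closed $\rho$-neighborhood $A^\rho$, it follows that

$$E\int_AZ_\delta\le C\int_A(f^*+q)+\int_{A^\rho}f\Big(1+\log^+\frac1{\delta p}\Big).\tag{16}$$

Take $A=\mathbb R^d$ and $\delta=b_1$, and apply Lemma 2. The last assertion follows as explained before (5). ∎

*Remark 3. (Kernels without compact support).* Theorems 1 and 3 remain true for densities $K(x)\le C(1+\|x\|)^{-d-\varepsilon}$, $\varepsilon>0$, such as the normal kernel. Necessity carries over because $K$ is at least a positive multiple of a bounded density with compact support.

For sufficiency, note that $K\le C\sum_{j\ge0}2^{-j\varepsilon}K_j$, where $K_j$ is uniform on $S(0,2^j)$. Using $K_j$ amounts to using $K_0$ on the data $2^{-j}X_i$. This rescaling adds at most $jd$ to the integral in (6) and does not increase the sum in (7). The expected area under the supremum for $K_j$ is thus at most $C(1+j)$ times the bound in Theorem 3, and we may sum over $j$. The same estimate shows that the part of $K$ outside a large cube contributes arbitrarily little, so (5) follows by truncation.

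For small bandwidths the area can be evaluated up to $o(1)$. Define

$$A_n=\int\max_{i\le n}\tilde f_i(x)\,dx,\qquad\gamma_n=\sum_{i=1}^n\frac{h_i^d}{b_i}-\log b_n.$$

Let $A_\infty$ and $\gamma_\infty$ be their limits, and let $b_\infty=\infty$. The difference $\gamma_{n-1}-\gamma_n=\int_{b_{n-1}}^{b_n}(1/t-1/b_n)\,dt$ lies between $0$ and $\bar h^d(1/b_{n-1}-1/b_n)$. Therefore

$$0\le\gamma_n-\gamma_\infty\le\bar h^d/b_n.\tag{17}$$

**THEOREM 4.** *Let $f$ satisfy Condition E. Let the bandwidth sequence, subject to (13), and the index $n\le\infty$ vary in any way such that $\bar h\to0$ and $b_n\to\infty$. Then*

$$E\,\big|A_n-\gamma_n-H(f)+H(K)\big|\to0.$$

*Proof of Theorem 4.* Limits are taken along an arbitrary sequence of such choices. We may assume $\bar h\le1$, and we keep the notation of the last proof with $\rho=R$. Fix $0<\delta<1$.

By (15), $EZ_\delta$ has a fixed locally integrable majorant. By (16), its integral outside a large cube is uniformly small. Fatou's lemma therefore shows that, for functions $F$ that vary with the bandwidths,

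$$0\le F\le EZ_\delta+f\quad\text{implies}\quad\int\liminf F\le\liminf\int F\le\limsup\int F\le\int\limsup F.\tag{18}$$

**Step 1: the range $t\ge\delta$.** Let $\Pi$ and $\psi$ be as in Lemma 4, and let $x$ be a Lebesgue point of $f$. For $\theta\ge0$, uniformly in $i$,

$$E\xi_i=h_i^d(f(x)+o(1)),\qquad Ee^{-\theta\xi_i}=1-h_i^d\Big(f(x)\int(1-e^{-\theta K})+o(1)\Big).$$

The increments of $G$ are independent. By the second relation, its finite-dimensional distributions tend to those of $\Pi(f(x)t)$. The first relation and (15) give, uniformly in $T\ge\delta$,

$$E\sup_{t\ge T}|G(t)/t-f(x)|\le C(f^*(x)/T)^{1/2}+o(1).\tag{19}$$

By Lemma 4, the limit process satisfies the same bound.

Let $t_j=\delta(1+\varepsilon)^j$. Since $G$ is nondecreasing, the supremum of $G(t)/t$ over $[\delta,t_l]$ lies between $\max_{0\le j\le l}G(t_j)/t_j$ and $1+\varepsilon$ times this maximum. The same is true of the limit process. The maxima converge in law and, by (15), have bounded second moments. Their means therefore converge. Letting $l\to\infty$ with the help of (19), and then $\varepsilon\to0$, we get

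$$EZ_\delta(x)\to f(x)\psi(\delta f(x)).\tag{20}$$

The limit is read as 0 when $f(x)=0$.

Changing $X_i$ changes $\int Z_\delta$ by at most $h_i^d/\max(b_i,\delta)$. Apply the variance bound used for (10) to the supremum over bounded ranges of $t$, and pass to the limit. By (14), $\operatorname{Var}\int Z_\delta\le\bar h^d/\delta\to0$. With (18) and (20) this gives

$$\int Z_\delta\to\int f\psi(\delta f)\quad\text{in the mean}.\tag{21}$$

**Step 2: the range $t<\delta$.** Put

$$Y=\sum_{i:\,b_i\le\delta}\xi_i(1/b_i-1/\delta),\qquad\Delta=Z_\delta+Y-\sup_i\tilde f_i.$$

For $t<\delta$ we have $G(t)/t\le G(t)/\delta+Y\le Z_\delta+Y$. Hence $\Delta\ge0$.

The integral of $Y$ is not random. Let $k$ be the last index with $b_k\le\delta$. Then $b_k\to\delta$, and by (17),

$$\int Y=\gamma_k+\log b_k-b_k/\delta=\gamma_\infty+\log\delta-1+o(1).\tag{22}$$

We now show that $\Delta$ is negligible. Let $\tau$ be the first $i$ with $\xi_i>0$. If $\tau>k$, then $\Delta=0$. If $\tau=j\le k$, then $\sup_i\tilde f_i\ge\xi_j/b_j$ and $Z_\delta\le\xi_j/\delta+Z_\delta^{(j)}$, where $Z_\delta^{(j)}\le Z_\delta$ is computed with $\xi_1,\dots,\xi_j$ replaced by 0. In that case

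$$\Delta\le Z_\delta^{(j)}+\sum_{j<i\le k}\xi_i/b_i.$$

The right side is independent of $\{\tau=j\}$, so

$$E\Delta\le P\{\tau\le k\}\,EZ_\delta+\sum_{i\le k}\min(1,Cb_if^*)\,E\xi_i/b_i.\tag{23}$$

At Lebesgue points, $\limsup P\{\tau\le k\}\le\min(1,C\delta f)$. By (18) and (20), the integral of the first term in (23) has upper limit at most

$$\int f\min(1,C\delta f)\,\psi(\delta f).$$

By Lemma 4, $\min(1,Cs)\psi(s)$ is bounded and tends to 0 with $s$. So this integral tends to 0 with $\delta$.

For the second term, fix $i$ and put $v=1/b_i$ and $g=E\xi_i/h_i^d$. The function $g$ is the convolution of $f$ with a density, so $\int(g-v)^+\le\int(f-v)^+$ by Jensen's inequality. Also $g\le Cf^*$. Writing $g=(g-v)^++\min(g,v)$ and using Lemma 2, we find

$$\int\min(1,Cf^*/v)\,g\le\int(f-v)^++\frac Cv\int\min(f^*,v)^2\le C\int f\min(1,f/v).$$

The integral of the sum in (23) is thus at most

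$$C\int f\sum_{i\le k}h_i^d\min(1/b_i,f)\,dx\le C\int f\int_0^\delta\min(1/t,f)\,dt\,dx.$$

The inner integral is at most $1+\log^+f$ and tends to 0 with $\delta$. By (6), we conclude that

$$\lim_{\delta\to0}\ \limsup E\int\Delta=0.\tag{24}$$

**Step 3: conclusion.** By Lemma 4, $|\psi(s)+\log s|\le C+\log^+s$. Hence (6), Lemma 4 and dominated convergence give, as $\delta\to0$,

$$\int f\psi(\delta f)+\log\delta-1=H(f)+\int f\big(\psi(\delta f)+\log(\delta f)-1\big)\to H(f)-H(K).$$

Since $A_\infty=\int(Z_\delta+Y-\Delta)$, the case $n=\infty$ follows from (21), (22) and (24).

For finite $n$ we have $\gamma_n-\gamma_\infty\to0$ by (17), and

$$0\le A_\infty-A_n\le2\int\sup_{t\ge b_n}|G(t)/t-f|\,dx.$$

The mean of the right side tends to 0 by (18) and (19). ∎

*Remark 4. (An estimate of the entropy).* By Theorem 1, Condition E cannot be weakened in Theorem 3, or in Theorem 4 with $n=\infty$. If all bandwidths equal $h$, Theorem 4 says that

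$$\int\max_{k\le n}\frac1{kh^d}\sum_{i=1}^kK\Big(\frac{x-X_i}h\Big)dx+d\log h-\gamma+H(K)\to H(f)$$

in the mean whenever $h\to0$ and $nh^d\to\infty$. Here $\gamma=0.5772\ldots$ is Euler's constant. For comparison, when $H(f)$ is finite, the Kozachenko–Leonenko estimate is consistent in the mean if and only if $E\log^+\|X_1\|<\infty$ [10]. That requirement is strictly stronger than (7). Other entropy estimates that need no smoothness of $f$ are studied in [15].

## APPENDIX

For integrable $g\ge0$ let $Mg(x)$ be the supremum of the averages of $g$ over the cubes $S(x,r)$. We use the Hardy–Littlewood inequality $|\{Mg>t\}|\le3^dt^{-1}\int g$. The first lemma adapts the change-of-aperture argument of Fefferman and Stein [11].

**LEMMA 1.** *For each $k$ in a countable set, let $w_k,r_k>0$ and finitely many points $y_{ki}$ be given. Let $B\ge1$. Suppose that each of the Borel functions $L_{ki},L_{ki}'$ takes values in $[0,B]$, vanishes outside $S(y_{ki},Br_k)$, and has integral at least $r_k^d/B$. Then*

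$$\int\sup_kw_k\sum_iL_{ki}'\le C\int\sup_kw_k\sum_iL_{ki},$$

*where $C$ depends only on $B$ and $d$.*

*Proof.* Call the integrands $F'$ and $F$. If $F'(x)>t$, then for some $k$ the number $l$ of points $y_{ki}$ in $S(x,Br_k)$ satisfies $Bw_kl>t$. Let $g$ be the sum of the corresponding $L_{ki}$.

The function $g$ is at most $Bl$ and vanishes outside $S=S(x,2Br_k)$. Its integral is at least $2\theta l|S|$, where $2\theta=B^{-1}(4B)^{-d}$. Hence $g>\theta l$ on a fraction at least $\theta/B$ of $S$, and there $F>\theta t/B$.

The Hardy–Littlewood inequality, applied to the indicator of $\{F>\theta t/B\}$, gives $|\{F'>t\}|\le C|\{F>\theta t/B\}|$. Integrate over $t$. ∎

**LEMMA 2.** *For $\rho>0$ let*

$$f^*(x)=\sup_{0<r\le\rho}\frac{\mu(S(x,r))}{|S(x,r)|},\qquad q(x)=\sup_{y\in S(x,\rho)}p(y).$$

*Then, with $C$ depending only on $d$ and $\rho$, and for all $v>0$,*

$$\int(f^*+q)\le C\Big(1+\int f\log^+f+\int f\log(1/p)\Big),\qquad\int\min(f^*,v)^2\le C\int f\min(f,v).$$

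*Proof.* Clearly $\int q\le(1+2\rho)^d$. If $f^*(x)>t>2q(x)$, then $p<t/2$ on $S(x,\rho)$. Thus $Mg(x)>t/2$ for $g=f1_{\{p<t/2<f\}}$. It follows that

$$\int f^*\le2\int q+C\int_0^\infty\mu\{p<t/2<f\}\frac{dt}t=2\int q+C\int f\log^+(f/p).$$

This proves the first inequality. Using $g=f1_{\{f>t/2\}}$ instead gives $t|\{f^*>t\}|\le C\mu\{f>t/2\}$. Integration over $0<t<v$ proves the second. ∎

**LEMMA 3.** *Let $\{a_k\}$ satisfy the second part of (8), and let $t>0$ and $m\ge1$. Let $N_k$, $k\ge m$, be binomial random variables, not necessarily independent, with $EN_k\le ta_k$. Then*

$$E\sup_{k\ge m}N_k/a_k\le C\big(t+1/a_m+(tm/a_m)^{1/2}\big),$$

*where $C$ depends only on $C_0$.*

*Proof.* Put

$$B=\max(e^2,4C_0),\quad u=B\big(t+1/a_m+(tm/a_m)^{1/2}\big),\quad y=ua_m,\quad z=u/(et).$$

Then $y\ge B$, $z\ge e$ and $yz\ge B^2m/e$. One of $y,z$ is therefore at least $B(m/e)^{1/2}$. In either case, $y\log z\ge(B/2)\log(m+1)$. By (8),

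$$ua_k\log z\ge2\log(k+1)\qquad(k\ge m).$$

Chernoff's bound $P\{N\ge v\}\le(e\,EN/v)^v$, valid for $v>EN$, now gives

$$P\{N_k/a_k\ge su\}\le z^{-sua_k}\le(k+1)^{-2s}\qquad(s\ge1).$$

Summing over $k$ and integrating over $s$ shows that the expected supremum is at most $2u$. ∎

The identity (25) in the last proof is the reverse martingale form of the ballot theorem; compare Daniels [4] and Takács [22].

**LEMMA 4.** *Let $\{(z_j,t_j)\}$ be a Poisson process of unit intensity on $S(0,R)\times(0,\infty)$. Put $\Pi(t)=\sum_{t_j\le t}K(z_j)$ and $\psi(s)=E\sup_{t\ge s}\Pi(t)/t$. Then $E\sup_{t\ge s}(\Pi(t)/t-1)^2\le C/s$ and $1\le\psi(s)\le1+Cs^{-1/2}$. Moreover,*

$$0\le\psi(s)+\log s-1+H(K)\le(2R)^ds\,\psi(s).$$

*In particular, $\psi(s)+\log s\to1-H(K)$ as $s\to0$.*

*Proof.* Let $V(t)=\Pi(t)/t$ and $W=\sup_{t\ge s}V(t)$. Then $EV(t)=1$, $\operatorname{Var}V(t)=t^{-1}\int K^2$, and $V(t)\to1$ w.p.1. In particular $W\ge1$.

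For an integer $l\ge1$, the variables $V_j=V(js/l)$, $j\ge l$, are averages of independent identically distributed variables, and so form a reverse martingale. Their supremum $W_l$ increases to $W$ as $l$ runs through the powers of 2. Doob's $L_2$ inequality on these grids gives the first two assertions.

Let $\lambda>1$. On $\{W_l>\lambda\}$ there is w.p.1 a last index $T$ with $V_T>\lambda$. Since $\Pi$ is nondecreasing,

$$\lambda<V_T\le(1+1/l)V_{T+1}\le(1+1/l)\lambda.$$

The event $\{T=j\}$ depends only on $V_j,V_{j+1},\dots$, so $E\{V(s);T=j\}=E\{V_j;T=j\}$. Sum over $j$ and let $l\to\infty$ to get

$$\lambda P\{W>\lambda\}=E\{V(s);W>\lambda\}.\tag{25}$$

Dividing by $\lambda$ and integrating over $\lambda>1$ gives $\psi(s)=1+E\{V(s)\log W\}$.

For a Poisson process $\eta$ of unit intensity and $F\ge0$, the Mecke equation [16, Theorem 4.1] states that $E\sum_{y\in\eta}F(y,\eta)=\int EF(y,\eta\cup\{y\})\,dy$. Applied to $E\{V(s)\log W\}$, it yields

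$$\psi(s)+\log s-1=\int K(z)\,E\log\Big(\sup_{t\ge s}\frac{s(K(z)+\Pi(t))}t\Big)dz.$$

The supremum lies between $K(z)$ and $K(z)+sW$. The right side is therefore at least $\int K\log K=-H(K)$. By Jensen's inequality it is at most

$$\int K\log(K+s\psi(s))\le-H(K)+(2R)^ds\,\psi(s).\qquad∎$$
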